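# Testable Causal Structure in Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that local independence can be tested from a single trajectory when nothing is assumed about the intensities except an upper bound. Our test has finite-sample level, needs no smoothness, stationarity, mixing or fitted intensity, and remains valid under hidden confounders and mediators. It rests on the fact that a cross-correlogram differs from the average direct effect by a function in the Wiener algebra. For nonlinear Hawkes processes with a refractory period and delays we prove a matching converse: an edge can be detected, for every value of the bound, if and only if its kernel lies outside the Wiener algebra. One hidden confounder can replace all the other edges between distinct coordinates without changing the law. The observation time needed to detect a jump of size $\theta$ is $\exp(\Theta(1/\theta))$.

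## 1 Introduction

Suppose that two neurons $a$ and $b$ are recorded, and that $b$ fires slightly more often a few milliseconds after each spike of $a$. Must $a$ act on $b$? An unrecorded signal might drive both, or a third neuron might pass the effect along. Can the data exclude these explanations, if we are unwilling to assume that they are smooth or slowly varying?

The absence of a direct effect is formalized as **local independence** (Schweder 1970; Aalen 1987; Didelez 2008). Structure learning algorithms such as that of (Meek 2014) take a test of this hypothesis as given. (Thams 2019) set out to supply a non-parametric test, by expanding intensities in iterated integrals and fitting a truncated expansion; see also (Thams and Hansen 2024). The level of that test depends on the quality of the approximation. The test of (Christgau et al. 2023) has uniform asymptotic level, given independent replications and sufficiently fast nuisance estimators. For ordinary conditional independence, a test valid without assumptions has no power (Shah and Peters 2020). One might therefore expect the nuisance to have to be estimable.

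We show that a bound $\Lambda$ on the intensities is enough, although the resulting class is far too large to estimate over. Which effects can then be detected is governed by the **Wiener algebra** $\mathbb A$ of functions with integrable Fourier transform.

1. There is a test with finite-sample level over all bounded systems in which $a$ does not act directly on $b$. Hidden processes are allowed, provided that the number of children of $a$ is bounded. The test detects every average direct effect outside $\mathbb A$, however weak. In a fully observed system it detects every effect with a jump at a positive lag, whatever its order of interaction (Theorems 4.2 and 4.3).
2. For nonlinear Hawkes processes with a refractory period and delays, an edge is detectable for every $\Lambda$ if and only if its kernel is outside $\mathbb A$. This holds with arbitrary feedback (Theorem 5.2).
3. The smallest jump detectable in time $T$ is of order $1/\log T$ (Theorem 6.1).

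Sharp features of correlograms have long been read as signs of direct connections. (Saccomano et al. 2024) justify this by assuming a separation of time scales. (Mossel and Sridhar 2026) use the jump at lag zero to learn the undirected graph of a partially observed linear Hawkes process with smooth baselines. (Jin and Huang 2025) treat latent coordinates of linear Hawkes processes by rank conditions. Our null hypothesis involves neither a time scale nor a model. The bound $\Lambda$ acts as a sensitivity parameter in the sense of (Rosenbaum 2004).

Two classical ideas lie behind the proofs: the logarithmic growth of triangular truncation (Kwapień and Pełczyński 1970), and the link between $\mathbb A$ and tensor algebras (Varopoulos 1967).

Section 2 sets up the problem and Section 3 proves the basic inequality. Section 4 builds the test, Section 5 proves the converse, and Section 6 determines the observation time. Section 7 discusses limitations.

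## 2 Systems and hypotheses

This section fixes the class of processes and the null hypothesis, and collects the known results that we use.

### 2.1 Bounded systems

Let $V$ be a finite set. A configuration $\omega=(\omega^v)_{v\in V}$ consists of a locally finite set of event times for each coordinate. We write $\sigma_x\omega$ for $\omega$ viewed from time $x$.

**Definition 2.1.** A **system** on $V$ bounded by $\Lambda$ consists of a **background variable** $U$, with values in any measurable space, and measurable mechanisms $\lambda^v(t,\omega,U)\in[0,\Lambda]$ that depend on $\omega$ only through its events in $(0,t)$.

Its process $N$ is obtained by thinning. For each $v$, take a unit rate Poisson process of **candidates** on $(0,\infty)\times[0,\Lambda]$, independent of each other and of $U$. A candidate $(t,y)$ becomes an event of $N^v$ if $y<\lambda^v(t,N,U)$.

The **graph** of the system has an edge $w\to v$ unless $\lambda^v$ is free of $\omega^w$. ∘

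The background may contain the past before time 0 and the entire paths of arbitrary exogenous processes. We usually omit it from the notation. A **stationary system** is a stationary process on $\mathbb R$ whose intensities are bounded, shift-covariant functions of the past. It is a system with the past before 0 as background.

We use three standard facts (Jacod 1975; Brémaud 1981; Last and Penrose 2017).

**F1** Given $U$, the density of $N$ on $(0,L]$ with respect to independent rate $\Lambda$ Poisson processes is $\prod_vZ^v$, where
$$Z^v(\omega)=\prod_{t\in\omega^v}\frac{\lambda^v(t,\omega)}{\Lambda}\,\exp\int_0^L\big(\Lambda-\lambda^v(t,\omega)\big)\,dt\ \le\ e^{\Lambda L}.$$

**F2** For bounded predictable $H$, we have $\mathbb E\sum_{t\in N^v\cap(0,L]}H_t=\mathbb E\int_0^LH_t\lambda^v(t,N)\,dt$.

**F3** (Mecke) For a rate $\Lambda$ Poisson process $\Pi$ and non-negative or integrable $f$, we have $\mathbb E\sum_{s\in\Pi}f(s,\Pi\setminus s)=\Lambda\int\mathbb Ef(s,\Pi)\,ds$.

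### 2.2 The null hypothesis

Fix a set $O$ of $d$ observed coordinates and distinct $a,b\in O$.

**Definition 2.2.** Let $\mathcal H(\Lambda,k)$ be the set of laws of $N^O$ over all systems, on any finite $V\supseteq O$, such that

- the system is bounded by $\Lambda$;
- the set consisting of $a$ and its children has at most $k$ elements;
- there is no edge $a\to b$.

A **test of level** $\alpha$ on $(0,T]$ is a $[0,1]$-valued function $\varphi$ of the observed events in $(0,T]$ with $\mathbb E_Q\varphi\le\alpha$ for all $Q\in\mathcal H(\Lambda,k)$. ∘

This includes the usual hypothesis $a\not\to b\mid C$ with $b\in C$ and $a\notin C$. Indeed, marginalizing a process to $O=\{a\}\cup C$ replaces its intensities by conditional expectations, which preserves the bound. Local independence says that the new intensity of $b$ has a version free of $a$. The marginal law then belongs to $\mathcal H(\Lambda,d)$.

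Some bound is necessary, by an argument in the spirit of (Shah and Peters 2020).

**Proposition 2.3.** *If $\varphi$ has level $\alpha$ for every $\Lambda$, then $\mathbb E_P\varphi\le\alpha$ for the observed law $P$ of every bounded system.*

*Proof.* By martingale convergence, the density of $P$ on $(0,T]$ is the $L^1$-limit of its conditional expectations given the counts in dyadic cells. The approximating law draws the counts from $P$ and places the events independently and uniformly in their cells. With probability tending to one, no count exceeds 1. On this event, deleting each point independently with a small probability makes all hazards bounded, and changes the law arbitrarily little. Thus $P$ is a total variation limit of laws of bounded systems that have the counts as background and only loops as edges. □

### 2.3 The Wiener algebra

Write $\hat h(\xi)=\int e^{-i\xi t}h(t)\,dt$, and let $\mathbb A$ be the set of Fourier transforms of functions in $L^1(\mathbb R)$. Functions that agree almost everywhere are identified. We recall the following from (Rudin 1962; Katznelson 2004).

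The set $\mathbb A$ is an algebra of continuous functions. It contains every compactly supported function that is Hölder continuous with exponent above $1/2$, but not every one with exponent $1/2$. By the Wiener–Lévy theorem, $f\circ h\in\mathbb A$ whenever $h\in\mathbb A$, the function $f$ is analytic near the closure of the range of $h$, and $f(0)=0$.

We call a function **Wiener on** $(0,R)$ if it agrees there with a member of $\mathbb A$. The following duality is classical.

**Lemma 2.4.** *Let $D$ be bounded and not Wiener on $(0,R)$. Then $\sup_K\int KD=\infty$, where $K$ ranges over step functions on $(0,R)$ with rational values and breakpoints and with $\|\hat K\|_\infty\le1$.*

*Proof.* Suppose that the supremum is finite. By density, and by taking real and imaginary parts, $|\int KD|\le C\|\hat K\|_\infty$ for all complex $K\in L^1(0,R)$. The Hahn–Banach and Riesz theorems give a finite complex measure $\nu$ with $\int KD=\int\hat K\,d\nu=\int K\hat\nu$. Hence $D=\chi\hat\nu$ on $(0,R)$, where $\chi$ is a smooth cutoff equal to 1 there. Since $\chi\hat\nu\in\mathbb A$, this is a contradiction. □

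## 3 A spectral inequality

In this section we bound the joint contribution of all confounded and mediated paths to the dependence of $b$ on $a$. Section 3.1 treats arbitrary systems and Section 3.2 stationary ones.

### 3.1 Weighted counts of pairs

Fix $R>0$ and a bounded measurable real function $K$ vanishing outside $(0,R)$. A **weight** $Y(t,\omega)\in[-1,1]$ is a fixed measurable function of the observed events in $[t-R,t)$, viewed from $t$. Write $N\setminus s$ and $N\cup s$ for $N$ with an $a$-event deleted or inserted at time $s$. Put
$$S=\sum_{t\in N^b\cap(R,2R]}\ \sum_{s\in N^a}K(t-s)\,Y(t,N\setminus s),$$
$$S^{\mathrm{dir}}=\sum_{s\in N^a}\int_R^{2R}K(t-s)\,Y(t,N\setminus s)\big[\lambda^b(t,N)-\lambda^b(t,N\setminus s)\big]\,dt .$$
The statistic $S$ uses only the observed events in $(0,2R]$. The quantity $S^{\mathrm{dir}}$ vanishes when there is no edge $a\to b$.

**Theorem 3.1.** *Consider a system bounded by $\Lambda$ in which $a$ and its children form a set of at most $k$ coordinates. Then*
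$$|\mathbb ES-\mathbb ES^{\mathrm{dir}}|\le B\,\|\hat K\|_\infty,\qquad B=2R\Lambda^2e^{k\Lambda R}.$$

*Proof.* We condition on $U$ and work on $(0,2R]$. Let
$$g(t,\omega)=1_{(R,2R]}(t)\,Y(t,\omega)\,\lambda^b(t,\omega).$$
The inner sum in $S$ is predictable in $t$. Applying **F2** after truncation, and then dominated convergence, gives
$$\mathbb ES-\mathbb ES^{\mathrm{dir}}=\mathbb E\sum_{s\in N^a}\int K(t-s)\,g(t,N\setminus s)\,dt. \tag{1}$$

Let $W$ consist of $a$ and its children. Let $Q$ be the law obtained by setting $\lambda^v=\Lambda$ for all $v\in W$. By **F1**, its density is $\prod_{v\notin W}Z^v$, which is free of $\omega^a$. So under $Q$, the process $N^a$ is Poisson and independent of the other coordinates. The original law has density $Z=\prod_{v\in W}Z^v\le e^{2k\Lambda R}$ with respect to $Q$.

Set $f(s,\omega)=\Lambda Z(\omega\cup s)1_{(0,2R]}(s)$. By **F3**, the right side of (1) equals
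$$\mathbb E_Q\iint K(t-s)\,f(s,N)\,g(t,N)\,ds\,dt .$$
For each $N$, Plancherel's theorem bounds the absolute value of the double integral by $\|\hat K\|_\infty\|f(\cdot,N)\|_2\|g(\cdot,N)\|_2$.

Clearly $\|g\|_2^2\le2R\Lambda^2$. By **F3** again, $\mathbb E_Q\int f\,ds=\mathbb EN^a(0,2R]\le2R\Lambda$. Since $0\le f\le\Lambda e^{2k\Lambda R}$, we obtain $\mathbb E_Q\|f\|_2^2\le2R\Lambda^2e^{2k\Lambda R}$. The Cauchy–Schwarz inequality completes the proof. □

**Example 3.2.** For $0<\epsilon<\eta$, consider the truncated Hilbert kernel
$$K(\tau)=\frac{1\{\epsilon<|\tau-\tau_0|<\eta\}}{4(\tau-\tau_0)}. \tag{2}$$
Since $0\le\int_0^x u^{-1}\sin u\,du\le2$ for $x\ge0$, we have $\|\hat K\|_\infty\le1$. Under the null hypothesis, $|\mathbb ES|\le B$ for every $\epsilon$. In contrast, the integral of $K$ against a step of height $\theta$ at $\tau_0$ is $\frac\theta4\log(\eta/\epsilon)$, which exceeds any bound as $\epsilon\downarrow0$. ∘

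### 3.2 The average direct effect

For a stationary system, let $\mathbb E^af=\mathbb E\sum_{s\in N^a\cap(0,1]}f(\sigma_sN)$. This is integration against the unnormalized Palm measure $\mathbb P^a$. Define
$$\partial_\tau=\lambda^b(\tau,N)-\lambda^b(\tau,N\setminus0),\qquad D_Y(\tau)=\mathbb E^a\big[Y(\tau,N\setminus0)\,\partial_\tau\big].$$
Thus $\partial_\tau$ is the effect of an $a$-event at lag $\tau$ with all other events held fixed. We call $D_Y$ the weighted **average direct effect**. Campbell's formula gives
$$\mathbb ES^{\mathrm{dir}}=R\int_0^RK(\tau)D_Y(\tau)\,d\tau. \tag{3}$$

The events form a subset of the candidates, so all second order product densities are at most $\Lambda^2$. For $Y=1$ we have $\mathbb ES=R\int K\rho$, where $\rho$ is the cross-correlogram of $a$ and $b$. By Theorem 3.1 and Lemma 2.4, *the difference $\rho-D_1$ is Wiener on $(0,R)$ in every stationary system.*

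## 4 A local independence test

We now turn the inequality into a test. Section 4.1 establishes the level, Section 4.2 the power, and Section 4.3 applies the test to structure learning.

### 4.1 Witnesses

**Definition 4.1.** A **witness** of length $L$ is a measurable function $F$ of the observed events in $(0,L]$, with values in $[-1,1]$, such that $\mathbb E_QF\le0$ for all $Q\in\mathcal H(\Lambda,k)$. ∘

Given a list of witnesses $F_1,F_2,\dots$ with lengths $L_1,L_2,\dots$, form the sliding averages
$$\bar F_{i,n}=\frac1{nL_i}\int_0^{nL_i}F_i(\sigma_xN)\,dx .$$
The **witness test** rejects at time $T$ if, for some $i$ and $n$ with $(n+1)L_i\le T$,
$$\bar F_{i,n}>\sqrt{2n^{-1}\log(3i^2n^2/\alpha)}. \tag{4}$$

**Theorem 4.2.**

1. *Under every $Q\in\mathcal H(\Lambda,k)$, the probability of ever rejecting is at most $\alpha$.*
2. *If $P$ is stationary and ergodic and $\mathbb E_PF_i>0$ for some $i$, the test rejects in finite time $P$-almost surely.*
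3. *There is a single list with the following property. For the observed law $P$ of any stationary ergodic system, either the test rejects almost surely, or no test of level $\alpha$ on any interval has power above $\alpha$ against $P$.*

*Proof.* Given $U$ and all events up to a fixed time, the future of a system is again a system, with the same bound and no new edges. Fix $i$ and $x\in[0,L_i)$, and let $X_j(x)=F_i(\sigma_{x+jL_i}N)$. Under $Q$, each $X_j(x)$ has non-positive conditional mean given the preceding ones. As in (Azuma 1967), it follows that
$$\mathbb E\exp\Big(c\sum_{j=0}^{n-1}X_j(x)\Big)\le e^{nc^2/2},\qquad c>0 .$$
The average of $\sum_jX_j(x)$ over $x$ is $n\bar F_{i,n}$. Jensen's and Markov's inequalities therefore give $Q(\bar F_{i,n}>y)\le e^{-ny^2/2}$ for $y>0$. Summing over $i$ and $n$ bounds the rejection probability by $\alpha(\pi^2/6)^2/3<\alpha$.

The second claim follows from the ergodic theorem for flows, since the threshold in (4) tends to zero.

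For the third, choose for each integer $L$ a countable set of witnesses that is dense, in $L^1$ of the Poisson law, among all witnesses of length $L$. List all of them. If $\varphi$ has level $\alpha$ and $\mathbb E_P\varphi>\alpha$, then $\varphi-\alpha$ is a witness with positive mean under $P$. Since $P$ has a bounded density on bounded intervals, some listed witness also has positive mean. □

### 4.2 An explicit list

The universal list above is not explicit. The following one suffices for everything below.

Take $R\in\mathbb N$, a step function $K$ as in Lemma 2.4, and a weight of one of two types.

**W1** $Y(t,\omega)=\exp\big(-\sum_{v\in O}\sum_{s\in\omega^v}y^v(t-s)\big)$. Here each $y^v\ge0$ is continuous, piecewise linear with rational nodes and values, and supported in $(0,R)$.

**W2** $Y(t,\omega)$ is the indicator that $[t-R,t)$ contains no events of the types in a set $O'\subseteq O$.

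With $S$ and $B$ from Section 3.1, let $F$ be $(S-2B)/M$ clipped to $[-1,1]$, where
$$M=B^{-1}\big(\|K\|_\infty(2R\Lambda+1)^2+2B\big)^2 .$$
Now $|S|$ is at most $\|K\|_\infty$ times the product of the numbers of $a$- and $b$-candidates in $(0,2R]$. Hence $\mathbb E(S-2B)^2\le BM$ in every system bounded by $\Lambda$. Clipping changes a number $x$ by at most $x^2$, so
$$\frac{\mathbb ES-3B}{M}\le\mathbb EF\le\frac{\mathbb ES-B}{M}. \tag{5}$$
By Theorem 3.1, $F$ is a witness. We call an enumeration of these countably many witnesses the **standard list**.

**Theorem 4.3.** *Consider a stationary ergodic system on $V\supseteq O$ bounded by $\Lambda$. The test with the standard list rejects almost surely in each of the following cases.*

1. *For some listed $R$ and $Y$, the function $D_Y$ is not Wiener on $(0,R)$.*
2. *$V=O$, and at some lag $\tau>0$ the effect has one-sided limits $\partial_{\tau-}$ and $\partial_{\tau+}$ in $\mathbb P^a$-measure that are not almost everywhere equal.*

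*Proof.* In the first case, apply Theorem 3.1 to the given system, with $|V|$ in place of $k$. Together with (3) and Lemma 2.4, it shows that $\mathbb ES$ is unbounded above as $K$ varies. So $\mathbb ES>3B$ for some listed $K$. Now use (5) and Theorem 4.2.

In the second case, let $J=\partial_{\tau+}-\partial_{\tau-}$. The $\mathbb P^a$-measure of having an event in $[\tau,\tau+\epsilon]$ is at most $d\Lambda^2\epsilon$. Therefore $J$ is almost everywhere a function of the events before $\tau$.

The variables $Y(\tau,N\setminus0)$ of type **W1**, over all $R>\tau$, contain the constant 1, are closed under products, and generate the $\sigma$-field of those events. By the monotone class theorem, one of them satisfies $\mathbb E^a[Y(\tau,N\setminus0)J]\ne0$. This weight is continuous in $t$, so $D_Y$ has different one-sided limits at $\tau$. The first case applies. □

**Example 4.4.** Let
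$$\lambda^b(t,N)=1+\theta\prod_{v\in O\setminus\{b\}}(-1)^{N^v(t-2,t-1]},\qquad0<\theta<1,$$
in an otherwise arbitrary stationary ergodic system on $O$. This intensity has interactions of all orders. Here $\partial_{1-}=0$ and $|\partial_{1+}|=2\theta$, so the edge $a\to b$ is detected for every $\theta$. ∘

### 4.3 Structure learning

Run the test at level $\alpha/d^2$ for each ordered pair of distinct observed coordinates, and draw an edge whenever it rejects. A union bound gives the following.

**Corollary 4.5.** *Consider a system on $V\supseteq O$ bounded by $\Lambda$, in which each observed coordinate has at most $k-1$ children other than itself. With probability at least $1-\alpha$, every edge ever drawn is an edge of the full graph on $V$. If the system is stationary and ergodic, every edge covered by Theorem 4.3 is almost surely drawn in finite time.*

An oracle for local independence among the observed coordinates gives no such guarantee. For example, $a\to b$ and $a\to e\to b$ with $e$ hidden have the same latent projection (Mogensen and Hansen 2020).

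## 5 The testable edges of a Hawkes process

In this section we show that, for a standard class of spike train models, no test can improve on the Wiener criterion. We state the result first. Section 5.1 proves its first half, and Sections 5.2 and 5.3 its second half.

**Definition 5.1.** Let $R\in\mathbb N$ and $0<2\Delta<R$. A **refractory Hawkes process** on $O$ has intensities
$$\lambda^v(t,\omega)=1\{\omega^v\cap[t-\Delta,t)=\emptyset\}\,\phi^v(t,\omega),\qquad \phi^v(t,\omega)=\psi_v\Big(\mu_v+\sum_{w\in O}\sum_{s\in\omega^w}h^{wv}(t-s)\Big).$$
The kernels $h^{wv}$ are bounded and measurable, may take either sign, and vanish outside $(\Delta,R-\Delta)$. The links $\psi_v:\mathbb R\to\mathbb R$ are real analytic with $\psi_v'>0$.

A configuration is **admissible** if events of the same type are more than $\Delta$ apart. On admissible configurations $\phi^v$ is at most some $\Lambda_0$, and we require $\phi^v\ge\ell$ for some $\ell\in(0,1]$. On other configurations we clip $\phi^v$ to $[\ell,\Lambda_0]$. ∘

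The identity, exponential, logistic and softplus links are all allowed. After any interval of length $R$ without candidates, the process forgets its past. Hence there is a stationary version, which is a factor of the candidates and so is ergodic. We denote its law by $P$. For kernels in $\mathbb A$ we use the continuous version.

Let $\mathcal G^*$ be the graph on $O$ with all loops, and with an edge $w\to v$ between distinct coordinates exactly when $h^{wv}\notin\mathbb A$.

**Theorem 5.2.** *Let $P$ be the law of a refractory Hawkes process.*

1. *If $h^{ab}\notin\mathbb A$, then for every $\Lambda$, $k$ and $\alpha>0$ there is a witness test of level $\alpha$ for $\mathcal H(\Lambda,k)$ that rejects $P$-almost surely.*
2. *There is a $\Lambda_*<\infty$ such that, for every $T$, the law $P$ on $(0,T]$ is exactly the law of a system on $O$ that is bounded by $\Lambda_*$ and whose graph is contained in $\mathcal G^*$.*

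*In particular, if $h^{ab}\in\mathbb A$, $\Lambda\ge\Lambda_*$ and $k\ge d$, then no test of level $\alpha$ has power above $\alpha$ against $P$, for any $T$.*

### 5.1 Kernels outside the Wiener algebra

Take the weight **W2** with $\{a,b\}\subseteq O'$, and let $q(\tau)=\mathbb E^aY(\tau,N\setminus0)$.

**Lemma 5.3.** *On $(0,R)$, the function $q$ is Lipschitz and satisfies $q\ge\ell e^{-2d\Lambda_0R}$.*

*Proof.* The weights at $\tau$ and $\tau'$ can differ only if an event falls in a set of length at most $2|\tau-\tau'|$. The bound on product densities gives $|q(\tau)-q(\tau')|\le2d\Lambda_0^2|\tau-\tau'|$.

An $a$-candidate with height below $\ell$ and no other candidate within distance $R$ is accepted, and has weight 1 at every lag in $(0,R)$. By **F3**, such candidates occur at rate $\ell e^{-2d\Lambda_0R}$. □

*Proof of Theorem 5.2, part 1.* We may increase $\Lambda$ so that $\Lambda\ge\Lambda_0$. With $O'=O$,
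$$D_Y(\tau)=q(\tau)\big[\psi_b(\mu_b+h^{ab}(\tau))-\psi_b(\mu_b)\big]. \tag{6}$$
Suppose that $D_Y$ is Wiener on $(0,R)$. Let $\chi$ be a Lipschitz cutoff supported in $(0,R)$ and equal to 1 on $[\Delta,R-\Delta]$. By Lemma 5.3, $\chi/q\in\mathbb A$. Hence the bracket in (6) belongs to $\mathbb A$.

The Wiener–Lévy theorem, applied to $x\mapsto\psi_b^{-1}(\psi_b(\mu_b)+x)-\mu_b$, now gives $h^{ab}\in\mathbb A$. This is a contradiction, so Theorem 4.3 applies. □

*Remark.* If $\psi_b$ is the identity, the choice $O'=\{a,b\}$ gives $D_Y=q\,h^{ab}$. The edge is then detected even when all other coordinates are hidden. ∘

### 5.2 Separating the law of one block

Cut time into blocks of length $\delta\le\Delta$, and consider the block $(0,\delta]$. Let $\omega=(\omega^w)$ be the admissible past in $(-R,0]$.

Each coordinate has at most one event in the block. We record its position as $z\in(0,\delta]$, with $z=\varnothing$ if there is none. The reference measure for $z$ is Lebesgue measure plus a unit mass at $\varnothing$. Put $\bar z=z$ for $z\neq\varnothing$, and $\bar\varnothing=\delta$. Let $r(\varnothing,\omega^v)=1$, and let $r(t,\omega^v)$ indicate that $\omega^v$ has no event in $[t-\Delta,0]$.

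The kernels vanish at lags up to $\Delta$. So, given the past, the coordinates are independent within the block. Coordinate $v$ has density $r(z,\omega^v)G^v(z,\omega)$, where
$$G^v(z,\omega)=\phi^v(\bar z,\omega)^{1\{z\ne\varnothing\}}\exp\Big(-\int_0^{\bar z}r(t,\omega^v)\phi^v(t,\omega)\,dt\Big).$$

**Lemma 5.4.** *There are $\delta\in(0,\Delta]$ and $\kappa\ge1$ such that, for each $v$,*
$$G^v(z,\omega)=\int\prod_{w\in O}g^{wv}_m(z,\omega^w)\,\nu^v(dm). \tag{7}$$
*Here $\nu^v$ is a probability measure, each $g_m^{wv}$ takes values in $[1/\kappa,\kappa]$, and $g^{wv}_m$ is free of $z$ unless $w\to v$ in $\mathcal G^*$.*

*If $h^{ab}=0$, there is moreover a $c_0>0$ such that common values of $\delta$ and $\kappa$ work whenever $h^{ab}$ is replaced by a kernel $h$ with $\|\hat h\|_1\le c_0$.*

*Proof.* Fix $v$ and drop it from the notation where possible. A *product* is a function $\prod_wg^w(z,\omega^w)$ with bounded measurable real factors, where $g^w$ is free of $z$ unless $w\to v$ in $\mathcal G^*$. Because of the loop at $v$, any bounded function of $z$ can be absorbed in $g^v$. Call a function *separable* if it has a representation (7) for some $\kappa$. Sums, products and positive multiples of separable functions are separable.

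*Step 1: an algebra.* Let $\mathcal B$ consist of the integrals of jointly measurable families of products, with factors bounded by 1, against finite positive measures. Let $\|\cdot\|$ be the infimum of the total masses. This norm is submultiplicative and dominates the supremum norm. Absolutely convergent series converge in $\mathcal B$, by taking disjoint unions of the measure spaces. So $\mathcal B$ is a Banach algebra.

A *step function* is a finite sum of products whose factors take finitely many values. Let $\mathcal B_0$ be the closure of the step functions. It is a subalgebra. It contains every product, since each factor can be approximated uniformly by one with finitely many values.

*Step 2: two kinds of separable functions.* First, $1+H$ is separable with $\kappa=2$ whenever $\|H\|<2^{-d}$. To see this, let $(\eta_w)$ be uniform over the sign vectors with product 1. Then
$$\mathbb E\prod_w\big(1+\tfrac12\eta_wg^w\big)=1+2^{-d}\prod_wg^w .$$
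Represent $H$ by a measure $\nu$ of mass exactly $2^{-d}$, padding with zero functions if necessary, and integrate this identity against $2^d\nu$.

Second, every strictly positive step function is separable. Write it as $\Theta\big((\iota_w)_w\big)$, where each $\iota_w$ is an allowed factor with finitely many values and $\Theta$ is a strictly positive array. Entries of $\Theta$ that are never attained are set to 1. For small $\epsilon>0$, the linear system
$$\Theta(\iota)=\sum_i\Theta_\epsilon(i)\prod_w\big(1\{\iota_w=i_w\}+\epsilon\big)$$
has a solution $\Theta_\epsilon$ close to $\Theta$, and hence positive. This is a separable representation.

It follows that every $f\in\mathcal B_0$ with $f\ge\ell$ is separable. Choose a step function $f'$ with $\|f-f'\|<2^{-d-1}\ell$, and write
$$f=\Big(f'-\frac\ell2\Big)+\frac\ell2\Big(1+\frac{2(f-f')}{\ell}\Big).$$

*Step 3: the intensity.* Let $\Xi(z,\omega)$ be the argument of $\psi$ at time $\bar z$. If $w\to v$ in $\mathcal G^*$, the contribution of $w$ to $\Xi$ is a product.

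Otherwise $h=h^{wv}\in\mathbb A$. For a smooth cutoff $\chi$ equal to 1 on $(0,R)$, we have $\hat h=\hat h*\hat\chi/2\pi$. Hence $\sum_n|\hat h(\pi n/R)|\le C\|\hat h\|_1$, and $h$ has an absolutely convergent Fourier series on $(0,2R)$. Thus
$$\sum_{s\in\omega^w}h(\bar z-s)=\frac1{2R}\sum_{n\in\mathbb Z}\hat h(\pi n/R)\,e^{i\pi n\bar z/R}\sum_{s\in\omega^w}e^{-i\pi ns/R}.$$
The last sum has at most $R/\Delta+1$ terms. Taking real parts shows that the left side lies in $\mathcal B_0$, with norm at most $C'\|\hat h\|_1$. Therefore $\Xi\in\mathcal B_0$.

By analyticity there are $C,\rho>0$ such that $|\psi^{(n)}|/n!\le C\rho^{-n}$ within distance $\rho$ of the range of $\Xi$. Choose a step function $\Xi'$ with $\|\Xi-\Xi'\|<\rho/2$. Then
$$\psi(\Xi)=\sum_{n\ge0}\frac{\psi^{(n)}(\Xi')}{n!}(\Xi-\Xi')^n. \tag{8}$$
The $n$th coefficient is a step function whose norm is at most $C\rho^{-n}$ times the number of cells of $\Xi'$. So the series converges in norm, and $\phi=\psi(\Xi)\in\mathcal B_0$. By Step 2, the function
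$$\tilde\phi=1\{z=\varnothing\}+1\{z\ne\varnothing\}\,\phi$$
is separable.

*Step 4: the survival factor.* Let $I$ be the integral in the exponent of $G$. Insert a representation of $\phi$ into $I$. For fixed $t$ its factors are free of $z$, and $1\{t<\bar z\}r(t,\omega^v)$ joins the factor of $v$. This gives $\|I\|\le\delta\|\phi\|$.

The norm $\|\phi\|$ does not increase when $\delta$ decreases. For small $\delta$ we therefore have $\|e^{-I}-1\|<2^{-d}$. Then $e^{-I}$ is separable, and so is $G=\tilde\phi e^{-I}$. We choose one $\delta$ and one $\kappa$ for all $v$.

*Step 5: uniformity.* Let $v=b$ and replace $h^{ab}=0$ by $h$. By Step 3, this changes $\Xi$ by at most $C'\|\hat h\|_1$ in norm. By (8) and Step 4, the new function $G_h$ tends to $G$ in $\mathcal B$ as $\|\hat h\|_1\to0$.

Step 3 applied to $1/\psi$ shows that $1/G\in\mathcal B$. So $\|G_h/G-1\|<2^{-d}$ when $\|\hat h\|_1$ is small enough. By Step 2, $G_h$ is then separable with constant $2\kappa$. □

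### 5.3 Constructing the confounder

It is tempting to use the labels $m$ in (7) as the confounder. With feedback this does not suffice, because conditioning on future labels creates new dependence on the past. We therefore also place a complete first draft of the trajectory in the background. The trajectory is then rewritten, in time order, by one sweep of a Gibbs sampler (Geman and Geman 1984).

*Proof of Theorem 5.2, part 2.* Cover $(0,T]$ by $n$ blocks, and fix an admissible past before time 0. Let $z_j^v$ describe coordinate $v$ in block $j$. Let $\omega_j^v$ be its past of length $R$, viewed from the start of that block. Extend the functions $g$ by 1 to inadmissible pasts.

Attach a label $m_j^v$ to each block and coordinate. By (7),
$$\pi(\mathbf m,\mathbf z)=\prod_{j=1}^n\prod_{v\in O}\Big[r(z_j^v,\omega_j^v)\prod_{w\in O}g^{wv}_{m_j^v}(z_j^v,\omega_j^w)\Big]$$
is a probability density with respect to the measures $\nu^v$ and the reference measures. Its $\mathbf z$-marginal is the law of the Hawkes process.

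Draw $(\mathbf m,\mathbf z')$ from $\pi$. Let $U$ consist of $\mathbf m$, $\mathbf z'$ and the past before 0. For $j=1,\dots,n$ in turn, redraw block $j$ from its conditional distribution under $\pi$, given the labels, the redrawn blocks before $j$, and the draft blocks after $j$. Each step preserves $\pi$. The final trajectory therefore has the law of the Hawkes process.

It remains to identify its intensities given $U$. Let $n_0=\lceil R/\delta\rceil$. Collecting the factors of $\pi$ that involve block $j$, we find that the conditional density of this block is proportional to $\prod_v\pi_j^v(z_j^v)$, where
$$\pi_j^v(z^v_j)=r(z_j^v,\omega_j^v)\prod_{w:\,w\to v\text{ in }\mathcal G^*}g^{wv}_{m_j^v}(z_j^v,\omega_j^w)\ \prod_{i=j+1}^{\min(n,\,j+n_0)}\Big[r(z_i'^{\,v},\omega_i^v)\prod_{w\in O}g^{vw}_{m_i^w}(z_i'^{\,w},\omega_i^v)\Big].$$
Here $\omega_i^v$ is assembled from the events of $v$ before block $j$, the value $z_j^v$, and the draft events of $v$ after block $j$. The factors $g^{wv}_{m^v_j}$ with no edge $w\to v$ have been dropped, since they are free of $z_j^v$.

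Hence the coordinates are conditionally independent within the block. Apart from $U$, the function $\pi_j^v$ involves only the pasts of the parents of $v$ in $\mathcal G^*$.

Now change $z_j^v$ from an event time $t$ to $\varnothing$. No factor $r$ decreases. Each of the at most $d(n_0+1)$ factors $g$ changes by a ratio of at most $\kappa^2$. Thus
$$\pi_j^v(t)\le\Lambda_*\,\pi_j^v(\varnothing),\qquad\Lambda_*=\kappa^{2d(n_0+1)} .$$
Until $v$ has an event in the block, its intensity is the hazard
$$\frac{\pi_j^v(t)}{\pi_j^v(\varnothing)+\int_t^\delta\pi_j^v(u)\,du}\le\Lambda_* ,$$
with $0/0=0$. For the rest of the block the intensity is zero. We also set it to zero after the last block.

These mechanisms define a system bounded by $\Lambda_*$ whose graph is contained in $\mathcal G^*$. The bound depends neither on $T$ nor on the initial past. Drawing that past from $P$ completes the proof. □

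*Remark.* For each value $u$ of $U$, the construction gives a process with nothing hidden that satisfies $a\not\to b\mid O\setminus\{a\}$ whenever $h^{ab}\in\mathbb A$. The impossibility therefore holds for tests of ordinary local independence.

It persists if the level is required only for stationary ergodic processes bounded by $\Lambda_*+1$. Fix $u$ and a long horizon $T'$. Concatenate independent copies of the conditional process on $(0,T']$, separated by unit intervals on which $b$ alone fires, at rate $\Lambda_*+1$. Shift the result uniformly over one period.

This process is stationary and ergodic. By the law of large numbers its phase is a function of the past of $N^b$, so local independence still holds. Averaging over $u$ gives a law on $(0,T]$ within $(T+1)/(T'+1)$ of $P$ in total variation. Now let $T'\to\infty$. ∘

*Remark.* The additive form of $\Xi$ was used only to show that $\Xi$ lies in the algebra $\mathcal B_0$. So $\Xi$ may be any polynomial in filters $\sum_{s\in\omega^w}e(t-s)$, with $e\in\mathbb A$ vanishing outside $(\Delta,R-\Delta)$. In that case all edges other than loops can be removed. This covers refractory, delayed versions of the tensor spline expansions of (Thams 2019), of any order, when the basis functions are continuous on $\mathbb R$. ∘

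## 6 Observation time

Example 3.2 gains only a logarithm from resolving a jump finely. We show here that no test does better.

Fix a refractory Hawkes process with $h^{ab}=0$, and lags $\Delta<\tau_0<\tau_1<R-\Delta$. For $\theta\in(0,1]$, let $P_\theta$ be the stationary law obtained by setting $h^{ab}=\theta1_{(\tau_0,\tau_1)}$.

**Theorem 6.1.** *Let $\Lambda$ be sufficiently large, $k\ge d$ and $\alpha\in(0,1)$. There are constants $0<c<C$ such that, as $\theta\downarrow0$, the largest power against $P_\theta$ among tests of level $\alpha$ on $(0,T]$*

- *tends to $\alpha$ if $T\le e^{c/\theta}$;*
- *tends to 1 if $T\ge e^{C/\theta}$.*

*Proof.* Take $\Lambda_0$ to be a common bound for all $P_\theta$, and let $\Lambda\ge\Lambda_0$.

*Lower bound.* Let $h_\epsilon$ be the convolution of $h^{ab}$ with the uniform density on $(-\epsilon/2,\epsilon/2)$. For small $\epsilon$ it vanishes outside $(\Delta,R-\Delta)$, and
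$$|\hat h_\epsilon(\xi)|\le\theta\min\Big(R,\frac2{|\xi|}\Big)\min\Big(1,\frac2{\epsilon|\xi|}\Big).$$
Hence $\|\hat h_\epsilon\|_1\le C_1\theta\log(1/\epsilon)$. Take $\epsilon=e^{-c/\theta}$ with $c=c_0/C_1$.

By the last part of Lemma 5.4 and the construction in Section 5.3, the process with kernel $h_\epsilon$, started from any admissible past, agrees in law on $(0,T]$ with a member of $\mathcal H(\Lambda,k)$. This holds for all $\Lambda$ above a constant that is independent of $\theta$ and $T$.

Start this process from a past drawn from $P_\theta$, and drive it with the same candidates as the process with law $P_\theta$. The two can first disagree only at a $b$-candidate that falls between their intensities. Since $\psi_b$ is locally Lipschitz, the probability of a disagreement in $(0,T]$ is at most
$$C_2T\,\|h^{ab}-h_\epsilon\|_1\le C_2T\theta\epsilon .$$
For $T\le e^{c/\theta}$, the power is therefore at most $\alpha+C_2\theta$. The constant test has power $\alpha$.

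*Upper bound.* Use the weight **W2** with $O'=O$, and the kernel (2) with $\eta=\min(\Delta,\tau_1-\tau_0)$. By (6) and Lemma 5.3,
$$\int KD_Y\ge c_1\theta\log(\eta/\epsilon).$$
Take $\epsilon=e^{-C_3/\theta}$, with $C_3$ so large that $R\int KD_Y\ge5B$. Theorem 3.1 and (3) give $\mathbb ES\ge4B$. The construction in Section 4.2 applies to this $K$ as well. By (5), the resulting witness has $\mathbb EF\ge B/M\ge c_2\epsilon^2$.

If $(2R,x]$ contains an interval of length $R$ without candidates, then $F(\sigma_xN)$ is determined by the candidates after time $2R$. These are independent of $F(N)$. Hence $|\mathrm{Cov}(F(N),F(\sigma_xN))|\le C_4e^{-c_3x}$ uniformly in $\theta$, and the sliding average over $n$ windows has variance $O(1/n)$.

Put $F$ first in the list and take $n=\lceil\epsilon^{-5}\rceil$. Both the standard deviation of $\bar F_{1,n}$ and the threshold in (4) are $o(\epsilon^2)$. By Chebyshev's inequality, the test rejects by time $2R(n+1)$ with probability tending to one. This time is at most $e^{C/\theta}$ for a suitable $C$. □

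## 7 Discussion

We have shown that local independence admits a valid and powerful non-parametric test under a bound on the intensities alone. The test fits no intensity, and its rejections certify direct edges in the presence of hidden processes. For refractory Hawkes processes, the edges that can be certified for every value of the bound are exactly those whose kernels lie outside the Wiener algebra. Together with the loops, they form the smallest graph that explains the law with bounded intensities.

The results also show what smoothness assumptions buy. Against these Hawkes processes, a test with power against a smooth kernel cannot keep its level over all bounded systems once the bound is large. Neither can a test that detects small jumps in time polynomial in $1/\theta$.

There are three limitations. The bounds $\Lambda$ and $k$ must be supplied, and Proposition 2.3 shows that $\Lambda$ cannot be dispensed with. Our constants are large, so the test establishes what is possible and is not tuned for applications. Finally, the explicit converse in Section 5 uses the refractory period and the delays, although Sections 3 and 4 need neither. For general bounded systems, Theorem 4.2 provides one test that detects every stationary ergodic alternative that any test can detect. An explicit description of those alternatives remains open.
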